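# THE VC DIMENSION OF CONVOLUTIONAL NETWORKS WITH SHAPED FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convolutional neural networks (CNNs) need not use square filters. With scattered or dilated filters, the number of units feeding one output can grow exponentially with depth, and the standard bound on the VC dimension then loses a factor of the depth. We prove a bound that does not involve the number of units. A ReLU network with $W$ parameters, shared in any way, and $D$ layers of fan-in $\kappa_1,\dots,\kappa_D$ has VC dimension $O(W\sum_j\log(2D\kappa_j))$.

For a ReLU CNN with $L$ layers, $c$ channels, $k\ge2$ taps per filter and global pooling over $n$ sites, this gives $O(WL\log(ckL)+W\log n)$ for all filter shapes. For wide networks ($c,L\ge64$ and $c\ge(kL)^\varepsilon$) with $c$ real input channels and no local pooling, we prove a matching lower bound, again for all shapes. For the same networks we determine the cost of adapting the shapes inside a window of $R$ offsets. Learning them from data contributes a term $kL\log(R/k)$. Letting rounded offsets depend on the input contributes a term $WL\log R$.

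## 1 INTRODUCTION

A convolutional layer combines values at a fixed set of offsets, called taps. The set of taps is the shape of the filter. Squares are customary for photographs, and dilated shapes are common for audio and dense prediction (van den Oord et al., 2016; Yu & Koltun, 2016). Li et al. (2017) proposed to derive a separate shape for every layer from the correlations in the data. They supported the proposal with a capacity argument for one convolutional layer, and left the multi-layer theory open.

Several layers introduce an effect that a single layer does not have. The receptive field of a network with shapes $S_1,\dots,S_L$ is the sumset $S_1+\dots+S_L$. With nine taps per layer, it has $(2L+1)^2$ points for squares and $9^L$ points for generic shapes. The best general VC bound that we know of is $O(WL\log U)$, where $W$ counts parameters and $U$ counts units (Bartlett et al., 2019). For a fixed number of channels it is of order $WL\log L$ for squares and $WL^2$ for generic shapes. This suggests that a deep network pays heavily for leaving the square.

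We show that it does not. The number of units can be replaced by the number of units that a single unit reads, at the price of a logarithm of the depth. The proof rests on a counting theorem for adaptively chosen polynomial tests, and it applies to any pattern of weight sharing.

For wide CNNs the resulting bound is tight for every sequence of shapes. Moving the taps therefore changes their VC dimension by at most a constant factor. For these networks we also obtain tight bounds when the shapes are learned, and when they vary with the input. Only in the last case is the logarithm of the window size multiplied by $WL$.

These results concern the worst case over data distributions, with no bound on the weights. They leave room for a good shape to help on a particular dataset.

## 2 FAN-IN ANALYSIS

### 2.1 THE FAN-IN METHODOLOGY AND LAYERED NETWORKS

Logarithms are to base 2, $\sigma(y)=\max(y,0)$, and $C$ denotes an absolute constant.

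A *layered ReLU network* has a parameter vector $\theta\in\mathbb R^W$ and finitely many units in layers $1,\dots,D$. There are two kinds of unit.

- An *affine unit* forms an affine combination of input coordinates and units of earlier layers, and may then apply $\sigma$. Each coefficient, including the bias, is a constant or a coordinate of $\theta$.
- A *max unit* takes the maximum of some units of earlier layers.

A coordinate of $\theta$ may be used any number of times. The predicted label is 1 exactly when a designated affine unit is positive. The *fan-in* $\kappa_j\ge1$ bounds the number of units read by any one unit of layer $j$.

The VC dimension is the largest number of inputs on which every labeling is realized as $\theta$ varies. It determines the distribution-free agnostic sample complexity up to constants (Anthony & Bartlett, 1999).

On a fixed input, a network tests the signs of polynomials in $\theta$. The polynomial tested at a unit depends on earlier outcomes, but only on those of the units that feed it. The following definition records this restriction.

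**Definition.** A *test forest* of degree $\Delta\ge1$ in $W$ variables is a finite rooted forest $F$ with a rule at each node $g$. The rule maps each assignment of signs to the proper descendants of $g$ to a real polynomial on $\mathbb R^W$ of degree at most $\Delta$. For $\chi\in\{\pm1\}^F$, let $p_g^\chi$ be the polynomial selected at $g$. The *pattern* of a point $\theta$ is the unique $\chi$, computed from the leaves upward, such that

$$\chi_g=+1\iff p_g^\chi(\theta)>0\qquad\text{for all }g\in F. \tag{1}$$

### 2.2 THEORETICAL JUSTIFICATION OF THE FAN-IN APPROACH

The existing bound is the following. Its proof also applies when weights are shared.

**Theorem 1** (Bartlett et al., 2019). *A ReLU network with $W$ parameters, $D$ layers and $U\ge2$ affine units has VC dimension $O(WD\log U)$.*

That proof refines a partition of parameter space one layer at a time, and allows every unit of a layer to cut every existing cell. Our main theorem shows that when the fan-in is small, cutting on this scale cannot recur in every layer.

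**Theorem 2.** *Let $F$ be a test forest of degree $\Delta$ in $W$ variables, consisting of $N\ge W$ trees. Suppose that the nodes have levels in $\{1,\dots,H\}$, that every child has a lower level than its parent, and that a node of level $j$ has at most $B_j$ children, where $B_j\ge1$. Then the number of patterns, as $\theta$ ranges over $\mathbb R^W$, is at most*

$$\Big(\frac{NB}{W}\Big)^{W},\qquad B=(44\Delta^2)^{H+1}\prod_{j=1}^HB_j. \tag{2}$$

**Theorem 3.** *A layered ReLU network with $W$ parameters and fan-ins $\kappa_1,\dots,\kappa_D$ has VC dimension at most*

$$C\,W\sum_{j=1}^D\log(2D\kappa_j). \tag{3}$$

*For a union of $Q$ such classes with common $W$, $D$ and $\kappa_j$, the bound increases by $2\log Q$.*

The proofs are in Appendices A and B. Since $D$ and the $\kappa_j$ can be taken to be at most $U$, Theorem 3 contains Theorem 1.

The idea is to work from the outputs downward. Each cell of parameter space has a point nearest to a fixed base point. After a perturbation, that point lies on at most $W$ test surfaces, so it can be located using only $W$ of the trees. We keep those trees and delete their roots, which exposes at most $B_jW$ subtrees. We then discard all but $W$ of these in the same way, and repeat. The argument never has to consider an entire layer.

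## 3 THE CAPACITY OF SHAPED CNN FILTERS

### 3.1 FIXED AND LEARNED SHAPES

Let $S_1,\dots,S_L\subset\mathbb Z^p$ be shapes, each containing $0$ and having $k\ge2$ points. An input is a map $h^0:\mathbb Z^p\to\mathbb R^c$. The layers compute

$$h^\ell_a(t)=\sigma\Big(b_{\ell,a}+\sum_{s\in S_\ell}\sum_{a'=1}^c w_{\ell,a,a',s}\,h^{\ell-1}_{a'}(t+s)\Big),\qquad a=1,\dots,c. \tag{4}$$

Each channel of $h^L$ is pooled, by average or by maximum, over a fixed set $\Lambda$ of $n$ sites. The label is 1 when a trainable affine function of the $c$ pooled values is positive. The case $n=1$ is prediction at a single site. The number of parameters is

$$W=L(c^2k+c)+c+1.$$

Call this class $\mathcal F_S$. Given a window $\Omega\ni0$ of $R\ge k$ offsets, let $\mathcal F_\Omega$ be the union of the classes $\mathcal F_S$ over all choices of shapes inside $\Omega$.

For $\varepsilon>0$, call the network *$\varepsilon$-wide* if $c,L\ge64$ and $c\ge(kL)^\varepsilon$.

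**Theorem 4.** *For all $c,L,n\ge1$, all $k\ge2$ and all shapes,*

$$\mathrm{VC}(\mathcal F_S)\le C\big(WL\log(ckL)+W\log n\big), \tag{5}$$

$$\mathrm{VC}(\mathcal F_\Omega)\le C\big(WL\log(ckL)+W\log n+kL\log(R/k)\big). \tag{6}$$

*If $c,L\ge64$, then $\mathrm{VC}(\mathcal F_S)\ge C^{-1}WL\log c$ for all shapes. If the network is $\varepsilon$-wide, then*

$$\mathrm{VC}(\mathcal F_S)=\Theta\big(WL\log c+W\log n\big), \tag{7}$$

$$\mathrm{VC}(\mathcal F_\Omega)=\Theta\big(WL\log c+W\log n+kL\log(R/k)\big), \tag{8}$$

*with constants depending only on $\varepsilon$.*

The bound (6) covers any procedure that selects shapes from the training set, with or without the labels. This includes the repeated lasso of Li et al. (2017) with a cap on the number of taps. The last term of (6) is dominated by the first unless $\log(R/k)$ exceeds $c^2L$.

### 3.2 SHAPES THAT DEPEND ON THE INPUT

Deformable convolutions compute their offsets from the current features (Dai et al., 2017). We consider a version that rounds the offsets instead of interpolating between sites.

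Let $\Omega=\{-\rho,\dots,\rho\}^p$ and $R=|\Omega|\ge k\ge2$. Each of the $k$ taps of layer $\ell$ now has its own trainable affine map $\mathbb R^c\to\mathbb R^p$. Its offset at site $t$ is found by applying this map to $h^{\ell-1}(t)$, rounding each coordinate down, and clipping to $\Omega$. The rest of (4) is unchanged. Call the class $\mathcal F_{\rm def}$. It has at most $(1+2p)W$ parameters.

**Theorem 5.** *For a constant $C_p$ depending only on $p$,*

$$\mathrm{VC}(\mathcal F_{\rm def})\le C_p\big(WL\log(cLR)+W\log n\big).$$

*If the network is $\varepsilon$-wide, then*

$$\mathrm{VC}(\mathcal F_{\rm def})=\Theta\big(WL\log c+W\log n+WL\log R\big), \tag{9}$$

*with constants depending only on $\varepsilon$ and $p$.*

A movable tap reads only one site at a time, but it has access to all $R$ of them. Theorem 5 shows that fan-in must be measured by this access.

### 3.3 ACCOUNTING FOR LOCAL POOLING

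Suppose that each convolution in (4) is followed by average or max pooling over at most $P$ sites. This adds $L$ layers of fan-in $P$. By Theorem 3, the bounds (5) and (6) remain valid with $\log(ckL)$ replaced by $\log(ckLP)$.

The upper bounds also tolerate other common changes. Strides alter only which sites a unit reads, zero padding deletes connections, and a residual connection raises the fan-in by one. Restricting to discrete inputs cannot increase the VC dimension. Our lower bounds are proved only for the models of Sections 3.1 and 3.2.

## 4 PROBLEM DOMAINS

### 4.1 LONG SEQUENCES

Models of audio and gene sequences often use the dilations $S_\ell=\{0,2^{\ell-1}\}$. One output then depends on $c\,2^{L-\ell}$ units of layer $\ell$. For $n=1$, Theorem 1 gives $O(WL^2+WL\log c)$, whereas (5) gives $O(WL\log(2cL))$. When $c=L\ge64$, the true order is $WL\log L$, and the earlier bound is too large by a factor of order $L/\log L$.

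### 4.2 LARGE IMAGES AND SPECTROGRAMS

With $3\times3$ filters and global pooling over a square of $n$ pixels, Theorem 1 charges $WL\log n$ for the resolution. By (5) the charge is at most of order $W\log n$, and by (7) this is exact for wide networks. The same holds for scattered shapes, such as those that link the harmonics in a spectrogram.

## 5 RELATED WORK

Goldberg & Jerrum (1995) bounded the VC dimension in terms of the number of parameters and the number of operations. Bartlett et al. (1998) introduced the layerwise partition for piecewise polynomial networks. Bartlett et al. (2019) sharpened it and gave nearly matching lower bounds by extracting several bits per layer. Appendix C.2 adapts their extraction method. Alonso & Montaña (2007) considered parallel arithmetic computations and obtained bounds quadratic in the depth. The degree can be exponential in their model, and in that case Theorem 2 is quadratic as well.

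The closest VC results for convolution are those of Sepliarskaia et al. (2024). For group CNNs on $r$ group elements, their upper bound contains $LW\log r$ and their lower bound contains $W\log r$. Theorem 4 shows that the second form is correct for wide lattice networks with $k$-tap filters. It does not close the gap for kernels supported on the whole group. A logarithmic cost for a single pooling operation also appears in Sabato & Tishby (2012) and Vardi et al. (2022).

Long & Sedghi (2020) gave generalization bounds for CNNs that do not depend on the image size, and Galanti et al. (2023) gave bounds in terms of fan-in. Like the analysis of Li et al. (2017), these require control of weight norms and do not bound the VC dimension.

Two ingredients of our proof are classical. Counting cells by perturbation and critical points goes back to Milnor (1964) and Warren (1968). Charging a cell to the few objects that define one of its points is standard in computational geometry (Clarkson & Shor, 1989). Weibel (2012) similarly reduces face counts of large Minkowski sums to those of small subsums. Our contribution is to apply such a reduction to whole subtrees of adaptive polynomial tests, at every level.

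## 6 CONCLUSION

We bounded the VC dimension of ReLU networks in terms of parameters, depth and fan-in alone. This determines its order for wide CNNs with fixed, learned or rounded deformable shapes. For fixed shapes, that order does not depend on where the taps are placed.

A gap remains for narrow networks. With $n=1$ and with $c\ge64$ and $k$ fixed, our bounds place the VC dimension between orders $L^2$ and $L^2\log L$ for all shapes. Theorem 1 gives only $L^3$ for generic shapes. We do not know whether the remaining logarithm is necessary.

# Appendices

## A PROOF OF THEOREM 2

We use two standard facts. By Sard's theorem, almost every point of the target of a smooth map between Euclidean spaces is a regular value. By Bézout's inequality, $m$ polynomial equations of degree at most $\Delta$ in $m$ unknowns have at most $\Delta^m$ solutions with nonsingular Jacobian.

### A.1 GENERAL POSITION

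Choose one witness $\theta$ for each pattern that occurs. There are finitely many witnesses. Choose $\eta_0>0$ smaller than every positive value tested in (1) at any of them.

For $\chi\in\{\pm1\}^F$ and $J\subseteq F$, define polynomial maps on $\mathbb R^W$ and on $\mathbb R^W\times\mathbb R^J$ by

$$P_{\chi,J}(\theta)=\big(p^\chi_g(\theta)\big)_{g\in J},\qquad 
\Phi_{\chi,J}(\theta,\lambda)=\Big(\theta-\sum_{g\in J}\lambda_g\nabla p_g^\chi(\theta),\ P_{\chi,J}(\theta)\Big).$$

There are finitely many such maps. By Sard's theorem, we can fix $\theta^\circ\in\mathbb R^W$ and $\eta\in(0,\eta_0)^F$ such that, for all $\chi$ and $J$, the restriction $\eta_J$ is a regular value of $P_{\chi,J}$ and $(\theta^\circ,\eta_J)$ is a regular value of $\Phi_{\chi,J}$. This has two consequences.

**(G1)** If $p^\chi_g(\theta)=\eta_g$ for all $g\in J$, then the gradients $\nabla p_g^\chi(\theta)$, $g\in J$, are linearly independent. In particular $|J|\le W$.

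**(G2)** For each $\chi$ and $J$, at most $\Delta^{2W}$ points $\theta$ satisfy

$$p^\chi_g(\theta)=\eta_g\ \ (g\in J),\qquad \theta-\theta^\circ\in\operatorname{span}\{\nabla p^\chi_g(\theta):g\in J\}. \tag{10}$$

To see (G2), note that each such point extends to a nonsingular solution of $\Phi_{\chi,J}=(\theta^\circ,\eta_J)$. If there is one, then $|J|\le W$, so this square system has at most $2W$ equations. Each has degree at most $\Delta$.

### A.2 FACES AND CRITICAL POINTS

A *subtree* means a node together with all its descendants. Let $G$ be a disjoint union of subtrees of $F$. For $\chi\in\{\pm1\}^G$ and $g\in G$, the polynomial $p_g^\chi$ is well defined. Properties (G1) and (G2) apply to it, because $\chi$ extends to $F$. For $J\subseteq G$, put

$$Z(\chi,J)=\big\{\theta:\ \chi_g\,(p_g^\chi(\theta)-\eta_g)\ge0\text{ for all }g\in G,\text{ with equality for }g\in J\big\}.$$

Call the pair $(\chi,J)$ a *face* of $G$ if $Z(\chi,J)$ is nonempty. Let $f(G)$ be the number of faces, so that $f(\emptyset)=1$. If $\chi$ is a pattern of $F$, then its witness lies in $Z(\chi,\emptyset)$, by the choice of $\eta_0$. It therefore suffices to bound $f(F)$.

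Let $\operatorname{Crit}(G)$ be the set of points that, for some face $(\chi,J)$ of $G$, lie in $Z(\chi,J)$ and satisfy (10).

**Lemma 1.** $\ 4^{-W}f(G)\le|\operatorname{Crit}(G)|\le\Delta^{2W}f(G)$.

*Proof.* The second inequality is (G2).

For the first, let $(\chi,J)$ be a face. The set $Z(\chi,J)$ is closed and nonempty, so it has a point $\theta$ nearest to $\theta^\circ$. Let $J'\supseteq J$ consist of all $g\in G$ with $p_g^\chi(\theta)=\eta_g$. The remaining inequalities are strict at $\theta$. Hence, near $\theta$, the set $\{p_g^\chi=\eta_g\text{ for all }g\in J'\}$ lies inside $Z(\chi,J)$, and $\theta$ locally minimizes the squared distance to $\theta^\circ$ on that set. By (G1) the Lagrange multiplier rule applies, and it gives (10) for $J'$. Since $\theta\in Z(\chi,J')$, we have $\theta\in\operatorname{Crit}(G)$.

It remains to show that a given point $\theta$ lies in $Z(\chi,J)$ for at most $4^W$ pairs $(\chi,J)$. Construct such a pair node by node, with descendants before ancestors. On reaching $g$, the polynomial $p_g^\chi$ is already determined.

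- If $p_g^\chi(\theta)\ne\eta_g$, then $\chi_g$ is forced and $g\notin J$.
- If $p_g^\chi(\theta)=\eta_g$, there are four choices for $\chi_g$ and the membership of $g$ in $J$.

By (G1), the second case occurs at most $W$ times in any run of the construction. So there are at most $4^W$ outcomes. ∎

**Lemma 2.** *Let $G$ be a disjoint union of at most $m$ subtrees, where $m\ge W$. Then*

$$f(G)\le\Big(\frac{4e\Delta^2m}{W}\Big)^W\max_{G'}f(G'),$$

*where $G'$ ranges over unions of at most $W$ of these subtrees.*

*Proof.* This is trivial if there are at most $W$ subtrees. Otherwise, take $\theta\in\operatorname{Crit}(G)$ with a corresponding face $(\chi,J)$. Since $|J|\le W$, some union $G'$ of exactly $W$ of the subtrees contains $J$.

Restricting $\chi$ to $G'$ leaves the polynomials at the nodes of $G'$ unchanged, because each depends only on descendants. The restriction only removes inequalities, so $\theta\in\operatorname{Crit}(G')$. Thus $\operatorname{Crit}(G)$ is covered by at most $(em/W)^W$ sets $\operatorname{Crit}(G')$. Now apply the first inequality of Lemma 1 to $G$ and the second to each $G'$. ∎

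### A.3 DESCENDING THROUGH THE LEVELS

Let $A_j$ be the maximum of $f(G)$ over disjoint unions $G$ of at most $W$ subtrees whose roots have level at most $j$. Then $A_0=1$.

Given such a $G$ with $j\ge1$, delete its roots of level exactly $j$, and call the result $G^-$. A face of $G$ restricts to a face of $G^-$, and each deleted root allows four choices. Hence $f(G)\le4^Wf(G^-)$.

The set $G^-$ is a disjoint union of at most $B_jW$ subtrees with roots of level at most $j-1$. By Lemma 2,

$$A_j\le(16e\Delta^2B_j)^W A_{j-1}.$$

A final application of Lemma 2 gives $f(F)\le(4e\Delta^2N/W)^WA_H$. Since $16e<44$, the bound (2) follows. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 3

Fix an input. For each unit $u$ of layer $j$ we build a test tree $T(u)$ with root at level $2j$. It will have the following property: on the set of $\theta$ giving any one pattern of $T(u)$, the value of $u$ agrees with a single polynomial of degree at most $j$. Whenever a tree is used as a child, we take a fresh copy. Sign assignments that never occur are given the zero polynomial.

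Suppose that $u$ is affine. The children of the root are the trees of the units that $u$ reads. Their patterns determine the affine combination as a polynomial of degree at most $j$, and the root tests this polynomial. Given the outcome, the value of $u$ is that polynomial or zero.

Suppose that $u$ is a max unit. The root tests the zero polynomial. It has one child of level $2j-1$ for each ordered pair $(u',u'')$ of its arguments, equal or not. This child tests $u'-u''$, and its own children are $T(u')$ and $T(u'')$. The outcomes identify a maximal argument and its polynomial.

For $N\ge W$ inputs, take the $N$ trees of the output unit. The signs at their roots are the predicted labels. Theorem 2 applies with

$$H=2D,\qquad\Delta=D,\qquad B_{2j}=\kappa_j^2,\qquad B_{2j-1}=2,$$

and so $\log B\le C\sum_j\log(2D\kappa_j)$.

If a union of $Q$ such classes shatters the inputs, then $2^N\le Q(NB/W)^W$. Put $y=N/W$, so that $2^y\le yBQ^{1/W}$. Either $y<4$, or $y\le2^{y/2}$. Since $B\ge4$, both cases give

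$$N\le2W\log B+2\log Q. \tag{11}$$

This inequality is trivial when $N<W$, and it proves the theorem. ∎

### B.2 UPPER BOUNDS IN THEOREMS 4 AND 5

For fixed shapes, only finitely many units affect the label. They form a layered network with $L$ layers of fan-in $ck$, a pooling layer of fan-in $n$, and an output layer of fan-in $c$. Theorem 3 gives (5). There are at most $\binom Rk^L\le(eR/k)^{kL}$ choices of shapes in $\Omega$, and $kL\le W$. This gives (6).

For $\mathcal F_{\rm def}$ we modify the tree of the unit $h^\ell_a(t)$. Let $y$ be one coordinate of one offset before rounding. Its rounded and clipped value is determined by the $2\rho$ tests

$$i-y>0,\qquad i=-\rho+1,\dots,\rho.$$

Make each of these a node of level $2\ell-1$, whose children are the trees of the $c$ units of $h^{\ell-1}(t)$. The root has level $2\ell$. Its children are these $2\rho kp$ nodes and the trees of all $cR$ units of layer $\ell-1$ on $t+\Omega$. (For $\ell=1$ the values of layer $0$ are constants and need no trees.)

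The signs below the root determine all offsets, and hence determine the affine combination in (4) as a polynomial of degree at most $\ell$. The pooling and output layers are treated as in B.1. Since $k,2\rho\le R$, we get $\log B\le C_p(L\log(cLR)+\log n)$. Applying (11) with at most $(1+2p)W$ variables proves the upper bound. ∎

## C PROOFS OF THE LOWER BOUNDS

Assume $c,L\ge64$, and put $c'=\lfloor c/16\rfloor$ and $L'=\lfloor L/8\rfloor$. By translating the inputs, we may assume that $0\in\Lambda$. Write $\operatorname{bit}_\nu(i)$ for the $\nu$-th binary digit of $i$.

All inputs below are nonnegative, and unspecified weights and input values are zero. Through the tap $0$, a layer can apply any ReLU layer separately at each site. In particular it can copy a channel, and we copy channels forward as long as they are needed.

Each construction uses at most $3L'+5\le L$ layers and $8c'+13\le c$ channels. It ends with a nonnegative *answer* channel, which is copied to layer $L$. We predict 1 when the pooled answer is positive. For either kind of pooling, this happens exactly when the answer is positive somewhere in $\Lambda$.

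For an integer input channel $z$ and a fixed integer $j$, the two terms of $|z-j|=\sigma(z-j)+\sigma(j-z)$ can be prepared one layer in advance. Every layer after the first can then apply the gate

$$\sigma(\alpha-|z-j|)=\sigma(\alpha)\,\mathbf 1[z=j],\qquad\text{valid for }\alpha\le1. \tag{12}$$

### C.1 RETRIEVING A WEIGHT

An *address* is a tuple $(\ell,a,a',s)$ with $3\le\ell\le L'+2$, $1\le a,a'\le c'$ and $s\in S_\ell$. The number of addresses is $M=L'c'^2k\ge W/C$. We store an arbitrary number $\mu(\ell,a,a',s)\in[0,1]$ at each address.

The input has binary channels $u_1,\dots,u_{c'}$ and $v_1,\dots,v_{c'}$, and an integer channel $z$. The channels $v$ and $z$ are constant across sites, with $3\le z\le L'+2$. For $\ell=3,\dots,L'+2$, layer $\ell-1$ uses (12) to form $\varphi_a=u_a\mathbf 1[z=\ell]$. Layer $\ell$ then updates $c'$ accumulators, initially zero, by

$$y_{a'}(t)\ \leftarrow\ y_{a'}(t)+\sum_{a}\sum_{s\in S_\ell}\mu(\ell,a,a',s)\,\varphi_a(t+s).$$

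Only the layer $\ell=z$ contributes. Two further layers compute a channel $r$, and we obtain

$$y_{a'}(t)=\sum_a\sum_{s\in S_z}\mu(z,a,a',s)\,u_a(t+s),\qquad r(t)=\sum_{a'}\sigma\big(y_{a'}(t)+v_{a'}-1\big). \tag{13}$$

Say that an input *requests* the address $(\ell,a,a',s)$ at site $t$ if $z=\ell$, the vector $v$ is the indicator of $a'$, and $u_a(t+s)$ is the only nonzero entry of $u$ on $t+S_\ell$. In that case (13) gives $r(t)=\mu(\ell,a,a',s)$.

### C.2 THE TERM $WL\log c$

Let $q$ be the largest power of two not exceeding $c'$. At each address store a number $\sum_{j=1}^{L'}d_jq^{-j}$, with arbitrary digits $d_j\in\{0,\dots,q-1\}$.

There is one input for each address, digit position $j_0$ and bit position $\nu$. It requests the address at site $0$. It also has a channel $z'$, equal to $j_0$ at site $0$ and to $0$ elsewhere, and channels $\tau_i=\operatorname{bit}_\nu(i)$ for $0\le i<q$.

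We extract the digits in rounds $j=1,\dots,L'$, each taking two layers. For $0\le i\le q$, put $\xi_i=q^{L'}(r-i/q)$. The first layer computes $\sigma(\xi_i+1)$ and $\sigma(\xi_i)$. Their difference $E_i$ always lies in $[0,1]$. At site $0$ the number $\xi_i$ is an integer, so there $E_i=\mathbf 1[r\ge i/q]$.

Put $I_i=E_i-E_{i+1}$. At site $0$ this is $\mathbf 1[d_j=i]$. The second layer computes

$$r\leftarrow\sigma\Big(qr-\sum_{i<q}iI_i\Big),\qquad \sigma\big(I_i+\tau_i-1-|z'-j|\big)\quad(0\le i<q).$$

At site $0$, the update removes the leading digit of $r$ and leaves a multiple of $q^{-L'}$ in $[0,1)$. The other $q$ channels are added to the answer in the next layer.

By (12), the final answer is $\operatorname{bit}_\nu(d_{j_0})$ at site $0$, and is zero elsewhere. The stored bits are arbitrary, so these $ML'\log q\ge C^{-1}WL\log c$ inputs are shattered.

### C.3 THE TERM $W\log n$

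Let the network be $\varepsilon$-wide. If $n\le4k^4$, then $\log n\le(2+4/\varepsilon)\log c$, and C.2 suffices. Otherwise let $q$ be the largest power of two not exceeding $n/k^2$, so that $q\ge\sqrt n$. At each address store a number $d/q$, with $d\in\{0,\dots,q-1\}$ arbitrary.

Fix an address $(\ell,a,a',s)$ and a bit position $\nu$. Choose $t_0,\dots,t_{q-1}\in\Lambda$ such that the sets $t_i+S_\ell$ are disjoint. A greedy choice succeeds, because each chosen site excludes at most $|S_\ell-S_\ell|\le k^2$ sites, itself included.

By disjointness, a single input can request the address at every $t_i$. Give this input two more channels, with $\iota(t_i)=i$ and $\tau(t_i)=\operatorname{bit}_\nu(i)$. Two layers compute the answer

$$\sigma\big(\tau-|qr-\iota|\big).$$

It equals $\operatorname{bit}_\nu(d)$ at $t_d$ and vanishes elsewhere. Hence $M\log q\ge C^{-1}W\log n$ inputs are shattered.

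For an $\varepsilon$-wide network, $\log(ckL)\le(1+1/\varepsilon)\log c$. So C.2 and C.3, together with (5), prove (7).

### C.4 THE TERM $kL\log(R/k)$

Let $q$ be the largest power of two not exceeding $(R-1)/(k-1)$, so that $q\ge R/(2k)$. Take $k-1$ disjoint blocks of $q$ offsets in $\Omega\setminus\{0\}$, and number each block by $0,\dots,q-1$. Let each $S_\ell$ consist of $0$ and one arbitrary offset from each block. Store $\mu(\ell,1,1,s)=1$, and zero at all other addresses.

There is one input for each layer $\ell\in\{3,\dots,L'+2\}$, block and bit position $\nu$. It has $z=\ell$ and $v_1=1$. The channel $u_1$ is the indicator of the offsets in that block whose number has $\nu$-th bit equal to 1. A further channel $\tau$ is the indicator of site $0$.

By (13), $r(0)$ is the $\nu$-th bit of the number of the offset that $S_\ell$ takes from the block, and $r\le k$ everywhere. The answer $\sigma(r+k\tau-k)$ therefore equals this bit at site $0$ and vanishes elsewhere. This shatters

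$$L'(k-1)\log q\ \ge\ L'(k-1)\big(\log(R/k)-1\big)$$

inputs. The subtracted term is at most $W$, and $\mathcal F_\Omega$ contains a class $\mathcal F_S$. Together with (6) and (7), this proves (8) and completes the proof of Theorem 4. ∎

### C.5 THE TERM $WL\log R$

Constant offsets show that $\mathcal F_{\rm def}$ contains a class $\mathcal F_S$. So C.1, C.2 and C.3 apply to it.

Let $q$ be the largest power of two not exceeding $\rho+1$. Then $q\ge2$ and $R\le(4q)^p\le q^{3p}$. Store numbers with $L'$ digits in base $q$, and define the request and the channel $z'$ as in C.2. Let $\mathbf e$ be the first coordinate vector of $\mathbb Z^p$. The input has two more channels, with

$$\iota(i\mathbf e)=i,\qquad\tau(i\mathbf e)=\operatorname{bit}_\nu(i)\qquad(0\le i<q).$$

Round $j$ now takes one layer. One tap stays at offset $0$. A second tap has offset $s(t)=\lfloor qr(t)\rfloor\mathbf e$, clipped to $\Omega$. The layer computes

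$$r(t)\leftarrow\sigma\big(qr(t)-\iota(t+s(t))\big),\qquad \sigma\big(\tau(t+s(t))-|z'(t)-j|\big),$$

and the second quantity is added to the answer in the next layer.

By induction on $j$, we have $s(0)=d_j\mathbf e$ in round $j$, and the update removes that digit from $r(0)$. By (12), the final answer is $\operatorname{bit}_\nu(d_{j_0})$ at site $0$ and zero elsewhere. Thus $ML'\log q\ge(Cp)^{-1}WL\log R$ inputs are shattered. Together with (7) and B.2, this proves (9) and completes the proof of Theorem 5. ∎
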